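# A worst-case optimal linear programming relaxation for robust packing problems with small items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 0–1 packing problems with $m$ robust knapsack constraints of the Bertsimas–Sim type, where each deviation is at most $\rho$ times the nominal weight. Items are assumed to be small: every constraint has room for $W$ copies of any item, with $W$ large compared with $\log m$. Without uncertainty, the LP-relaxation is then asymptotically exact. We prove that with uncertainty the best possible approximation ratio is

$$\frac{1+\sqrt{1+\rho}}{2}.$$

This ratio is attained asymptotically by an LP with one explicit inequality per constraint in the original variables. Any smaller constant ratio is NP-hard to achieve, and no linear or semidefinite relaxation of polynomial size achieves it. In contrast, the dual formulation, Atamtürk's formulations and the submodular formulation all have worst-case ratio $1+\rho$, the same as the LP that ignores the uncertainty. These results follow from a theorem that determines the approximation threshold of every uncertainty model that is concave in the item multiplicities and closed under splitting items. For axis-parallel ellipsoidal uncertainty and small items, the threshold is $4/3$.

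**Keywords:** Robust knapsack constraints, Packing integer programs, Linear programming relaxations, Hardness of approximation, Extended formulations

## 1 Introduction

A robust optimization model asks for a solution that stays feasible for all data in an uncertainty set. Two standard choices are the ellipsoidal set (Ben-Tal and Nemirovski, 1999) and the budgeted set (Bertsimas and Sim, 2003, 2004). Both keep linear programs tractable. With binary variables, much depends on the strength of the available relaxations.

Let $N=\{1,\dots,n\}$ be a set of items with profits $p_i\ge0$. A robust knapsack constraint has nominal weights $\bar a_i\ge0$, deviations $d_i\ge0$, an integer budget $\Gamma\ge1$ and a capacity $b>0$. It requires

$$\sum_{i\in N}\bar a_ix_i+\max_{R\subseteq N,\,|R|\le\Gamma}\sum_{i\in R}d_ix_i\le b. \tag{1}$$

The *robust packing problem* (RPP) maximizes $\boldsymbol p^T\boldsymbol x$ over $\boldsymbol x\in\{0,1\}^n$ subject to $m$ such constraints, each with its own rational data. We assume $d_i\le\rho\bar a_i$ in every constraint, for a fixed $\rho>0$. We also consider ellipsoidal constraints

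$$\sum_{i\in N}\mu_ix_i+\Big(\sum_{i\in N}\nu_ix_i\Big)^{1/2}\le1, \tag{2}$$

with arbitrary $\mu_i,\nu_i\ge0$. These arise from chance constraints with independent normal weights.

An instance has *width* at least $W$ if every constraint has room for $W$ copies of any single item. This holds, for example, when no item alone uses more than a fraction $1/W$ of a capacity. Without uncertainty, the ratio between the LP bound and the optimum tends to 1 as $W/\log(2m)\to\infty$ (Raghavan and Thompson, 1987). Any loss that remains in this regime is therefore caused by the uncertainty.

The method of Bertsimas and Sim (2003) extends to $m$ constraints, but it then solves up to $(n+1)^m$ deterministic problems (Goetzmann et al, 2012; Álvarez-Miranda et al, 2013). For many constraints, the usual approach is to reformulate each constraint separately. One can use the dual formulation (Bertsimas and Sim, 2004), scenario cuts (Fischetti and Monaci, 2012), the two formulations of Atamtürk (2006), or submodular inequalities (Joung and Park, 2021). Joung et al (2023) proved that the last three give the same LP bound, which is at least as strong as that of the first two. Their comparison leaves open how far this bound can be from the optimum, and how much better any tractable relaxation could be.

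In this paper, we answer both questions for instances of large width. Let $\gamma=(1+\sqrt{1+\rho})/2$.

- All five formulations have worst-case ratio $1+\rho$ (Proposition 6).
- One explicit inequality per constraint reduces the ratio to $\gamma$ (Proposition 2 and Theorem 5). For deviations of up to 20%, the worst-case gap falls from 20% to less than 4.8%.
- When $m$ is unrestricted, no polynomial-time algorithm has a constant ratio below $\gamma$ unless P = NP (Theorem 9). Unconditionally, no linear or semidefinite relaxation of polynomial size has such a ratio (Theorem 10).

The three theorems hold for a general class of uncertainty models, and they give the threshold $4/3$ for (2). They also determine the exact trade-off between profit and violation of the capacities (Corollary 11).

Our inequality is a simple disjunctive cut in the sense of Balas (1979). Its coefficients follow the idea of effective bandwidths and effective sizes (Kelly, 1991; Chen et al, 2011). Bougeret et al (2021) linearized (1) for robust scheduling with the threshold $b/\Gamma$, at an additive loss of $b$. This corresponds to the limit $\rho\to\infty$ of our bound. The linearization of (2) in Proposition 3 was used for bin packing by Cohen et al (2019).

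Closest in spirit to our lower bound is the work of Kumar et al (2011). They showed, under the Unique Games Conjecture, that convexifying constraints separately is optimal for a class of monotone problems of bounded arity. Our hardness result needs only P ≠ NP. Its proof uses partitions of labels, as in Feige (1998), and a list-decoding step in the style of Dinur et al (2005).

Section 2 introduces the formulations and the new inequality. Section 3 compares their worst-case ratios. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Formulations of RPP

Let RPP-Dual, RPP-Cut, RPP-Atam1, RPP-Atam2 and RPP-Sub denote the five formulations above, applied to every constraint. We write $z_{LP}^{model}$ for an LP bound and $z_{OPT}$ for the integer optimum. The relaxation of RPP-Sub replaces (1) by

$$(\bar{\boldsymbol a}+\boldsymbol\pi)^T\boldsymbol x\le b \tag{3}$$

for all $\boldsymbol\pi$ such that $\sum_{i\in X}\pi_i\le\max_{R\subseteq X,|R|\le\Gamma}\sum_{i\in R}d_i$ for every $X\subseteq N$. We need two facts about the five relaxations. Each implies $\bar{\boldsymbol a}^T\boldsymbol x\le b$. Each also admits every $\boldsymbol x\in[0,1]^n$ that satisfies (3) (Joung et al, 2023).

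To obtain the new inequality, we regard the worst-case weight as a function of the number of chosen items of each type. A *load function* is a continuous, concave, non-decreasing function $F:\mathbb R_+^J\to\mathbb R_+$ with $F(\boldsymbol0)=0$, for any number $J$ of types. Given disjoint sets $N_1,\dots,N_J\subseteq N$, it defines the constraint

$$F\big(x(N_1),\dots,x(N_J)\big)\le1, \tag{4}$$

where $x(S)=\sum_{i\in S}x_i$. The left-hand side is the *load* of $\boldsymbol x$.

A *model* $\mathcal M$ is a set of load functions with two properties. It contains the linear load functions with rational coefficients. It is also closed under splitting items: if $F\in\mathcal M$ and $k$ is a positive integer, then $\boldsymbol y\mapsto F(\boldsymbol y/k)$ belongs to $\mathcal M$. An instance of RPP over $\mathcal M$ has $m$ constraints (4) with load functions from $\mathcal M$.

Write $t^+=\max\{t,0\}$. By LP duality for the inner maximization, (1) has the load function

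$$F(\boldsymbol y)=\frac1b\min_{u\ge0}\Big\{\Gamma u+\sum_{j=1}^J\big(\bar a_j+(d_j-u)^+\big)y_j\Big\}. \tag{5}$$

Splitting replaces $(\Gamma,b)$ by $(k\Gamma,kb)$. Hence the functions (5) with rational data and $d_j\le\rho\bar a_j$ form a model $\mathcal M_\rho$. Likewise, the functions $\boldsymbol\mu^T\boldsymbol y+(\boldsymbol\nu^T\boldsymbol y)^{1/2}$ with rational $\boldsymbol\mu,\boldsymbol\nu\ge\boldsymbol0$ form a model $\mathcal M_{ell}$.

Let $\boldsymbol e_j$ be the $j$th unit vector. The *effective weight* of type $j$ is the reciprocal of the number of its copies that fit:

$$w_j=\inf\{1/t:\ t>0,\ F(t\boldsymbol e_j)\le1\}.$$

**Proposition 1** *If $\boldsymbol y\ge\boldsymbol0$ and $F(\boldsymbol y)\le1$, then $\boldsymbol w^T\boldsymbol y\le1$.*

*Proof* Suppose that $\lambda=\boldsymbol w^T\boldsymbol y>1$. For each $j$ with $w_j>0$, the point $\boldsymbol y^j=(\lambda/w_j)\boldsymbol e_j$ satisfies $F(\boldsymbol y^j)>1$. The convex combination of these points with multipliers $w_jy_j/\lambda$ is at most $\boldsymbol y$ componentwise. Concavity and monotonicity give $F(\boldsymbol y)>1$. □

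For $\mathcal M_\rho$ we have $F(t\boldsymbol e_j)=(\bar a_jt+d_j\min\{t,\Gamma\})/b$. Thus (1) implies $\sum_{i\in N}w_ix_i\le1$, where

$$w_i=\begin{cases}\dfrac{\bar a_i+d_i}{b},&\text{if }\Gamma(\bar a_i+d_i)>b,\\[2mm]\dfrac{\bar a_i}{b-\Gamma d_i},&\text{otherwise.}\end{cases} \tag{6}$$

In general, let $w_{ri}$ be the effective weight of item $i$ in constraint $r$, with $w_{ri}=0$ if the item does not occur there. Width at least $W$ means that $w_{ri}\le1/W$ for all $r$ and $i$. By Proposition 1, the following LP is a relaxation of RPP:

$$\begin{aligned}\text{(RPP-Eff)}\quad\max\quad&\sum_{i\in N}p_ix_i\\ \text{s.t.}\quad&\sum_{i\in N}w_{ri}x_i\le1,\quad r=1,\dots,m,\\&\boldsymbol0\le\boldsymbol x\le\boldsymbol1.\end{aligned}$$

It may contain infeasible binary points. Adding its $m$ inequalities to any of the five formulations gives an exact formulation with at least the same strength.

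The *profile* of a model is the non-decreasing function

$$\beta(\theta)=\sup\{F(\boldsymbol y):\ F\in\mathcal M,\ \boldsymbol y\ge\boldsymbol0,\ \boldsymbol w^T\boldsymbol y\le\theta\},\qquad0<\theta\le1,$$

where $\boldsymbol w$ is the effective weight vector of $F$. Let $\theta^*=\sup\{\theta:\beta(\theta)\le1\}$, with $\theta^*=0$ if there is no such $\theta$. The *threshold* of the model is $\gamma=1/\theta^*\in[1,\infty]$. If $\gamma<\infty$, then $\beta(1/\gamma)\le1$, because each load function is continuous.

**Proposition 2** *Let $s=\sqrt{1+\rho}$ and $\tau=(s-1)/(s+1)$. The profile of $\mathcal M_\rho$ satisfies $\beta(\theta)\le\theta+\tau$, with equality for $\theta\ge1-\tau$. Hence*

$$\gamma=\frac1{1-\tau}=\frac{1+\sqrt{1+\rho}}2.$$

*Proof* Take $u=\tau b/\Gamma$ in (5). For the upper bound, it suffices to show that

$$\bar a_j+(d_j-u)^+\le bw_j\quad\text{for all }j.$$

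By (6), this is clear if $d_j\le u$ or $\Gamma(\bar a_j+d_j)>b$. Otherwise, let $t=\Gamma d_j/b$. Then $0<t<1$, $bw_j=\bar a_j/(1-t)$ and $u=\tau d_j/t$. Therefore,

$$\begin{aligned}bw_j-\bar a_j-(d_j-u)&=\frac{\bar a_jt}{1-t}-\frac{d_j(t-\tau)}t\\&\ge\frac{d_j\big((1+\rho)t^2-\rho(1+\tau)t+\rho\tau\big)}{\rho t(1-t)}&&(\text{by }\bar a_j\ge d_j/\rho)\\&=\frac{d_j(st-s+1)^2}{\rho t(1-t)}\ge0.\end{aligned}$$

The last equality uses $\rho(1+\tau)=2s(s-1)$ and $\rho\tau=(s-1)^2$.

For the lower bound, first let $s$ be rational, and consider two types with

$$(\bar a_1,d_1)=(1,s^2-1),\quad(\bar a_2,d_2)=(s,0),\quad\Gamma=1,\quad b=s(s+1). \tag{7}$$

Both have effective weight $1/(s+1)$. For $\theta\ge1/(s+1)$, the point $\boldsymbol y=(1,(s+1)\theta-1)$ satisfies $\boldsymbol w^T\boldsymbol y=\theta$ and

$$F(\boldsymbol y)=\frac{s^2+s(s+1)\theta-s}{s(s+1)}=\theta+\tau.$$

This covers all $\theta\ge1-\tau=2/(s+1)$. If $s$ is irrational, we apply the same example to rational numbers increasing to $s$. □

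**Proposition 3** *The profile of $\mathcal M_{ell}$ satisfies $\beta(\theta)\le\theta+1/4$, with equality for $\theta\ge1/4$. Hence $\gamma=4/3$.*

*Proof* If $\mu_jt+\sqrt{\nu_jt}\le1$, then $\nu_jt\le\sqrt{\nu_jt}$, so $(\mu_j+\nu_j)t\le1$. Thus $\mu_j+\nu_j\le w_j$. Since $\sqrt z\le z+1/4$ for $z\ge0$, we obtain $F(\boldsymbol y)\le\boldsymbol w^T\boldsymbol y+1/4$. Equality holds for $F(\boldsymbol y)=y_1+\sqrt{y_2}$, which has $\boldsymbol w=(1,1)$, at $\boldsymbol y=(\theta-1/4,1/4)$. □

Propositions 1 and 2 have a consequence that needs no assumption on the width. Consider any 0–1 problem that includes constraints (1) with $d_i\le\rho\bar a_i$, and replace each of them by its effective weight inequality. An optimal solution of this single deterministic problem is at least as good as the robust optimum. It exceeds each capacity by a factor of at most $1+\tau<2$.

## 3 Comparison of formulations for RPP

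Table 1 summarizes the results of this section for $\mathcal M_\rho$. The last column is the worst-case value of $z_{LP}/z_{OPT}$ in the limit $W/\log(2m)\to\infty$.

**Table 1** Worst-case strength of relaxations of RPP

| Relaxation | Inequalities per robust constraint | Ratio |
|---|---|---|
| Nominal constraint only | $1$ | $1+\rho$ |
| RPP-Dual | $n+1$ | $1+\rho$ |
| RPP-Atam2 | $O(n^2)$ | $1+\rho$ |
| RPP-Cut, RPP-Atam1, RPP-Sub | exponential | $1+\rho$ |
| Integer hull of each constraint | exponential | $(1+\sqrt{1+\rho})/2$ |
| RPP-Eff | $1$ | $(1+\sqrt{1+\rho})/2$ |

The upper bounds use randomized rounding (Raghavan and Thompson, 1987; Raghavan, 1988). We include a proof of the form that we need.

**Proposition 4** *Let $0<\theta\le1$, $0<\varepsilon<1$ and*

$$W\ge\frac8{\theta\varepsilon^2}\ln\frac{4m}\varepsilon. \tag{8}$$

*Suppose that $\boldsymbol c_1,\dots,\boldsymbol c_m\in[0,1/W]^n$ and $\boldsymbol x^*\in[0,1]^n$ satisfy $\boldsymbol c_r^T\boldsymbol x^*\le1$ for all $r$. Then one can find in polynomial time a binary $\boldsymbol x$ with $\boldsymbol c_r^T\boldsymbol x\le\theta$ for all $r$ and $\boldsymbol p^T\boldsymbol x\ge(1-\varepsilon)\theta\,\boldsymbol p^T\boldsymbol x^*$.*

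*Proof* We may assume that $\boldsymbol p^T\boldsymbol x^*>0$. Let $\delta=\varepsilon/2$. Let $X_i$ be independent binary variables with means $(1-\delta)\theta x_i^*$, and define

$$Z_r=\exp\big(\delta W(\boldsymbol c_r^T\boldsymbol X-\theta)\big).$$

We have $e^{\delta z}\le1+(e^\delta-1)z$ for $z\in[0,1]$, and $(e^\delta-1)(1-\delta)\le\delta-\delta^2/2$. Together with (8), these give

$$\mathbb E[Z_r]\le\exp(-\delta^2\theta W/2)\le\delta/(2m).$$

Conditioning on $X_i=1$ increases this expectation by a factor of at most $e^\delta\le2$. Hence $\Psi=\boldsymbol p^T\boldsymbol X\,(1-\sum_rZ_r)$ satisfies

$$\mathbb E[\Psi]\ge(1-\delta)^2\theta\,\boldsymbol p^T\boldsymbol x^*>0.$$

An outcome with $\Psi>0$ has $Z_r<1$ for all $r$, so it satisfies $\boldsymbol c_r^T\boldsymbol X<\theta$. Its profit is at least $\Psi$. Conditional expectations of $\Psi$ are sums of $O(nm)$ explicit products, so the variables can be fixed one at a time without decreasing the expectation. The slack in $(1-\delta)^2>1-\varepsilon$ allows finite-precision arithmetic. □

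**Theorem 5** *Consider an instance over a model $\mathcal M$ whose width satisfies (8). Given the effective weights, one can find in polynomial time a binary vector with all loads at most $\beta(\theta)$ and profit at least $(1-\varepsilon)\theta z_{LP}^{\text{RPP-Eff}}$. In particular, if $\gamma<\infty$ and $\theta=1/\gamma$, this vector is feasible and*

$$z_{OPT}\le z_{LP}^{\text{RPP-Eff}}\le\frac\gamma{1-\varepsilon}\,z_{OPT}.$$

*Proof* Apply Proposition 4 to the effective weights and an optimal solution of RPP-Eff. The loads are at most $\beta(\theta)$ by the definition of the profile. The last statement follows from $\beta(1/\gamma)\le1$ and Proposition 1. □

For $\mathcal M_\rho$, the effective weights are the rational numbers (6). For $\mathcal M_{ell}$, the proof of Proposition 3 shows that the rational weights $\mu_i+\nu_i$ can be used instead.

**Proposition 6** *For $\mathcal M_\rho$, let $z_{LP}$ be the bound of the nominal LP or of one of the five earlier formulations. If (8) holds with $\theta=1/(1+\rho)$, then $z_{LP}\le(1+\rho)z_{OPT}/(1-\varepsilon)$. Conversely, $z_{LP}/z_{OPT}$ can be arbitrarily close to $1+\rho$, with $m=1$ and arbitrarily large width.*

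*Proof* Each relaxation implies the nominal constraints, and $\bar a_i/b\le w_i\le1/W$. Proposition 4 with the weights $\bar a_i/b$ gives a binary vector with $\bar{\boldsymbol a}^T\boldsymbol x\le b/(1+\rho)$ in every constraint. This vector satisfies (1), which proves the upper bound.

For the converse, we may assume that $\rho$ is rational. Take $n\ge\Gamma$ items with $p_i=\bar a_i=1$ and $d_i=\rho$, and let $b=(1+\rho)\Gamma$. The width and the optimum both equal $\Gamma$. The point with $x_i=b/(n+\rho\Gamma)$ for all $i$ satisfies (3), because $\sum_i\pi_i\le\rho\Gamma$. Its profit tends to $(1+\rho)\Gamma$ as $n\to\infty$. □

The next example shows that inequalities derived from single constraints, such as lifted cover inequalities, cannot improve the ratio of RPP-Eff.

**Example 1** Let $s=\sqrt{1+\rho}$ be rational, and let $Q=(s+1)\Gamma$ be an integer. Take $t$ groups of $Q$ items with unit profits. For each pair of groups, impose a constraint (1) with $b=sQ$, in which the two groups have the two types of (7) and all other items have zero weight. The width is $Q$.

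Either group of a pair fits entirely when the other is absent. Hence the point with all coordinates $1/2$ lies in the integer hull of every constraint, and its profit is $tQ/2$. On the other hand, $\Gamma$ items from each group of a pair fill the capacity exactly. A feasible solution thus takes more than $\Gamma$ items from at most one group, so $z_{OPT}\le Q+(t-1)\Gamma$. The ratio tends to at least $(s+1)/2$ as $t\to\infty$. Irrational $s$ is handled by approximation from below.

## 4 Lower bounds for algorithms and formulations

In this section, $\mathcal M$ is an arbitrary model. We begin with a statement on fair division, proved by vertex rounding as in Lenstra et al (1990).

**Proposition 7** *Let $h_1,\dots,h_J\ge0$ have sum $h$, let $\varepsilon>0$, and put $\eta=\varepsilon/J^2$. Let $\omega_1,\dots,\omega_J$ be non-negative measures on a finite set $\Sigma$, each of total mass at least $h+\varepsilon$. Suppose that no $a\in\Sigma$ has $\omega_j(a)\ge\eta$ for two different indices $j$. Then $\Sigma$ has a partition $(A_1,\dots,A_J)$, possibly with empty parts, such that $\omega_j(A_j)\ge h_j$ for all $j$.*

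*Proof* Consider the polytope

$$\Big\{\boldsymbol z\ge\boldsymbol0:\ \sum_jz_{aj}=1\ \ \forall a\in\Sigma,\quad\sum_a\omega_j(a)z_{aj}\ge h_j+\frac\varepsilon J\ \ \forall j\Big\}.$$

It contains the point $z_{aj}=(h_j+\varepsilon/J)/(h+\varepsilon)$. A vertex has at most $|\Sigma|+J$ positive coordinates, so it splits at most $J$ elements between several indices. Keep the assignment of the other elements. Give each split element $a$ to the index with $\omega_j(a)\ge\eta$ if there is one, and to any index otherwise. Each index loses at most $J\eta=\varepsilon/J$. □

A *label cover* instance $G$ consists of a simple bipartite graph with sides $U$ and $V$, a finite label set $\Sigma_v$ for every vertex $v$, and a map $\phi_{uv}:\Sigma_v\to\Sigma_u$ for every edge with $u\in U$ and $v\in V$. We require all vertices of $V$ to have the same positive degree. A labeling $\ell$ satisfies the edge $uv$ if $\phi_{uv}(\ell(v))=\ell(u)$. The *value* of $G$ is the largest fraction of edges satisfied by a labeling.

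For every $\delta>0$, it is NP-hard to distinguish value 1 from value less than $\delta$, with label sets of size bounded in terms of $\delta$ (Arora et al, 1998; Raz, 1998).

Fix $0<\theta<1$, a number $B$ with $1\le B<\beta(\theta)$, and $\varepsilon>0$. There are $F\in\mathcal M$ and $\bar{\boldsymbol y}\in\mathbb R_+^J$ with $\boldsymbol w^T\bar{\boldsymbol y}\le\theta$ and $F(\bar{\boldsymbol y})>B$. By the definition of effective weights, we can choose positive rationals $q_j$ such that

$$F(q_j\boldsymbol e_j)\le1\ \ \forall j,\qquad h=\sum_jh_j\le\theta+\varepsilon,\quad\text{where }h_j=\bar y_j/q_j. \tag{9}$$

We may assume that the $q_j$ are integers. Indeed, for a common denominator $k_0$, we can replace $F$, $\bar{\boldsymbol y}$ and $q_j$ by $F(\cdot/k_0)$, $k_0\bar{\boldsymbol y}$ and $k_0q_j$. Let $L=\max_jq_j$. These objects do not depend on the label cover instance.

Given $G$ and a positive integer $k$, we construct an instance $I(G,k)$ of RPP. Its items are the tuples

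$$(v,a,l,c),\qquad v\in V,\quad a\in\Sigma_v,\quad1\le l\le L,\quad1\le c\le k,$$

and each has profit $1/(|V|Lk)$. For a binary vector $\boldsymbol x$, let $\alpha_v(a)$ be the fraction of the $Lk$ items $(v,a,\cdot,\cdot)$ that are chosen. Let $t_v=\sum_a\alpha_v(a)$. The profit of $\boldsymbol x$ is the average of $t_v$ over $V$. The first group of constraints is linear:

$$t_v\le1,\quad\forall v\in V. \tag{10}$$

The second group has one constraint for every choice of

- a vertex $u\in U$ and neighbors $v_1,\dots,v_J$ of $u$, not necessarily distinct;
- a partition $(A_1,\dots,A_J)$ of $\Sigma_u$, possibly with empty parts;
- sets $C_j\subseteq\{1,\dots,L\}$ with $|C_j|=q_j$, for $j=1,\dots,J$.

The constraint is

$$F\Big(\frac{x(N_1)}k,\dots,\frac{x(N_J)}k\Big)\le1,\qquad N_j=\{(v_j,a,l,c):\ \phi_{uv_j}(a)\in A_j,\ l\in C_j\}. \tag{11}$$

The sets $N_j$ are disjoint even when a neighbor is repeated, because the sets $A_j$ are disjoint. Thus $I(G,k)$ is an instance over $\mathcal M$. Its width is at least $k$ by (9). For bounded label sets, the number $m$ of constraints is polynomial in the size of $G$ and does not depend on $k$.

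**Proposition 8** *Let $\delta=\varepsilon^5/(J^5B^3)$.*

*(a) If a labeling $\ell$ satisfies all edges, then choosing all items $(v,\ell(v),\cdot,\cdot)$, $v\in V$, gives a feasible solution of profit 1.*

*(b) If $G$ has value less than $\delta$, then every binary vector with all loads at most $B$ has profit less than $\theta+3\varepsilon$.*

*Proof* (a) We have $t_v=1$ for all $v$. In a constraint (11), let $j$ be the index with $\ell(u)\in A_j$. Then $x(N_j)=kq_j$, and the other sets contain no chosen item. The load is $F(q_j\boldsymbol e_j)\le1$.

(b) Suppose that $\boldsymbol x$ has all loads at most $B$ and profit at least $\theta+3\varepsilon\ge h+2\varepsilon$. Call $v\in V$ *good* if $t_v\ge h+\varepsilon$. The loads in (10) give $t_v\le B$, so at least a fraction $\varepsilon/B$ of $V$ is good.

Fix $u\in U$. For a good neighbor $v$, define a measure on $\Sigma_u$ and its set of heavy labels by

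$$\omega_v(A)=\sum_{a:\,\phi_{uv}(a)\in A}\alpha_v(a),\qquad H_v=\{a'\in\Sigma_u:\ \omega_v(a')\ge\eta\},$$

where $\eta=\varepsilon/J^2$. The total mass of $\omega_v$ is $t_v$, so $|H_v|\le B/\eta$.

We claim that there are no good neighbors $v_1,\dots,v_J$ of $u$, distinct or not, for which $H_{v_1},\dots,H_{v_J}$ are pairwise disjoint. Otherwise, Proposition 7 gives a partition with $\omega_{v_j}(A_j)\ge h_j$ for all $j$. Exactly $Lk\,\omega_{v_j}(A_j)$ items $(v_j,a,l,c)$ with $\phi_{uv_j}(a)\in A_j$ are chosen. Let $C_j$ consist of $q_j$ values of $l$ that occur most often among them. Then

$$x(N_j)/k\ge q_j\,\omega_{v_j}(A_j)\ge q_jh_j=\bar y_j.$$

The corresponding constraint (11) has load at least $F(\bar{\boldsymbol y})>B$, a contradiction. This proves the claim.

Taking $v_1=\dots=v_J=v$ in the claim shows that $H_v\ne\emptyset$ for each good neighbor $v$. Choose a maximal family of good neighbors with pairwise disjoint heavy sets, and let $T_u$ be the union of these sets. The family has fewer than $J$ members, so $|T_u|\le JB/\eta$. By maximality, $T_u$ meets $H_v$ for every good neighbor $v$.

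Now label the vertices independently at random. A vertex $u$ with a good neighbor receives a uniform element of $T_u$. A good vertex $v$ receives label $a$ with probability $\alpha_v(a)/t_v$. The other labels are arbitrary. An edge $uv$ with $v$ good is satisfied with probability at least

$$\frac1{|T_u|}\cdot\frac\eta{t_v}\ge\frac{\eta^2}{JB^2}.$$

The vertices of $V$ have equal degrees, so these edges form at least a fraction $\varepsilon/B$ of all edges. Hence $G$ has value at least $\varepsilon\eta^2/(JB^3)=\delta$, a contradiction. □

**Theorem 9** *Let $0<\theta<\theta'<1$ and $1\le B<\beta(\theta)$. For instances over $\mathcal M$ of width at least $m$, it is NP-hard to distinguish the following cases:*

*(i) some feasible solution has profit 1;*

*(ii) every binary vector with all loads at most $B$ has profit less than $\theta'$.*

*In particular, for every constant $c$ with $1\le c<\gamma$, approximating RPP within a factor $c$ is NP-hard on these instances.*

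*Proof* Take $\varepsilon=(\theta'-\theta)/3$ and $k=m$. Then $I(G,k)$ can be constructed in polynomial time, and Proposition 8 gives the first statement. For the second, choose $1/\gamma<\theta<\theta'<1/c$. Then $\beta(\theta)>1$ by the definition of $\gamma$, so we can take $B=1$. □

Width $m$ exceeds the requirement (8) for all sufficiently large $m$. Theorems 5 and 9 therefore apply to a common class of instances.

Next, we give a lower bound that needs no complexity assumption. A convex set has a *semidefinite formulation of size $r$* if it is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. This includes linear extended formulations with $r$ inequalities. We use three known results.

**(R1)** Suppose that a convex set has a semidefinite formulation of size $r$. Then the matrix of slacks between any finitely many of its points and valid inequalities has positive semidefinite rank at most $r+1$ (Gouveia et al, 2013).

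**(R2)** Let $D\ge2$ be even. Suppose that $\psi:\{0,1\}^{t_0}\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $D/2$. Form the matrix with entries $\psi(\boldsymbol\xi_S)$, indexed by the $t_0$-element sets $S\subseteq\{1,\dots,t\}$ and by $\boldsymbol\xi\in\{0,1\}^t$. Its positive semidefinite rank is $\Omega((t/\log t)^{(D-2)/4})$ as $t\to\infty$ (Lee et al, 2015).

**(R3)** For every even $D\ge4$, there is a system $\Phi$ of linear equations modulo 2, on distinct triples of variables, with two properties. First, no assignment satisfies more than $3/4$ of the equations. Second, there is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $D$ on the binary cube such that

- $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[g^2]\ge0$ whenever $\deg g\le D/2$;
- $\tilde{\mathbb E}[\chi g]=\tilde{\mathbb E}[g]$ whenever $\deg g\le D-3$ and $\chi$ is the indicator that an equation of $\Phi$ holds.

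This is due to Grigoriev (2001) and Schoenebeck (2008).

**Theorem 10** *Let $1\le c<\gamma$. There is a sequence of constraint systems over $\mathcal M$, with $n\to\infty$ items, $m\le n$ constraints and width at least $m$, that has the following property. If a convex set $\mathcal Q$ contains all feasible binary points and*

$$\sup\{\boldsymbol p^T\boldsymbol x:\boldsymbol x\in\mathcal Q\}\le c\,z_{OPT}(\boldsymbol p)\quad\text{for all }\boldsymbol p\ge\boldsymbol0,$$

*then every linear or semidefinite formulation of $\mathcal Q$ has size $n^{\omega(1)}$.*

*Proof* Choose $\theta>1/\gamma$ and $\varepsilon>0$ such that $\kappa=c(\theta+3\varepsilon)<1$. Use the construction above with $B=1$, and let $\delta$ be as in Proposition 8.

For integers $K\ge1$ and $t\ge3$, define a label cover instance $G_t$ on $t$ Boolean variables. The side $V$ consists of all $K$-tuples of three-element sets of variables. The side $U$ consists of all $K$-tuples of variables. A vertex $u$ is adjacent to $v$ if it picks one variable from each set of $v$, in order. A label of $v$ assigns bits to its $3K$ positions, a label of $u$ assigns bits to its $K$ positions, and $\phi_{uv}$ is restriction.

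Our constraint systems are those of $I(G_t,k)$ with $k=m$. Each $\boldsymbol\xi\in\{0,1\}^t$ induces a labeling that satisfies all edges. By Proposition 8(a), it gives a feasible point $\boldsymbol x^{\boldsymbol\xi}$.

Let $\Phi$ be a system as in (R3), with $t_0$ variables, and place it in order on a set $S$ of $t_0$ variables. Let $G_{\Phi,S}$ be the part of $G_t$ formed by the $K$-tuples of equations of $\Phi$ and their neighbors. At each such tuple, keep only the labels that satisfy its $K$ equations.

The instance $G_{\Phi,S}$ is the $K$-fold parallel repetition of the equation–variable game of $\Phi$. That game has value at most $1-\frac14\cdot\frac13=11/12$ and label sets of size at most 4. By the theorem of Raz (1998), the repeated game has value at most $\lambda^K$ for an absolute constant $\lambda<1$. We fix $K$ with $\lambda^K<\delta$, independently of $\Phi$ and $D$. We then take any even $D\ge3K$ and a corresponding system $\Phi$.

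Let $\boldsymbol p^S$ be the profit vector of $I(G_{\Phi,S},k)$, extended by zeros. Every constraint of that instance is the restriction of a constraint of $I(G_t,k)$. Since load functions are non-decreasing, feasible solutions restrict to feasible solutions. Proposition 8(b) gives $z_{OPT}(\boldsymbol p^S)<\theta+3\varepsilon$. Therefore $(\boldsymbol p^S)^T\boldsymbol x\le\kappa$ is valid for $\mathcal Q$.

Let $\mathrm{val}(\boldsymbol\zeta)$ be the fraction of equations of $\Phi$ satisfied by an assignment $\boldsymbol\zeta$. The slack of this inequality at $\boldsymbol x^{\boldsymbol\xi}$ is

$$\kappa-(\boldsymbol p^S)^T\boldsymbol x^{\boldsymbol\xi}=\psi(\boldsymbol\xi_S),\qquad\text{where }\psi=\kappa-\mathrm{val}^K\ge0.$$

The function $\mathrm{val}^K$ is an average of products of $K$ equation indicators. Hence $\tilde{\mathbb E}[\mathrm{val}^K]=1$ and $\tilde{\mathbb E}[\psi]=\kappa-1<0$. It follows that $\psi$ is not a sum of squares of polynomials of degree at most $D/2$.

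By (R1) and (R2), every formulation of $\mathcal Q$ has size $\Omega((t/\log t)^{(D-2)/4})$. The number $n$ of items is bounded by a polynomial in $t$ that does not depend on $D$. Since $D$ is arbitrary, the size is $n^{\omega(1)}$. □

For the two uncertainty sets of Section 1, we obtain the following statement.

**Corollary 11** *Let $\tau=(\sqrt{1+\rho}-1)/(\sqrt{1+\rho}+1)$ for constraints (1) with $d_i\le\rho\bar a_i$, and let $\tau=1/4$ for constraints (2). Fix $B\in[1,1+\tau)$ and $0<\varepsilon<1$. Consider instances whose width satisfies (8) with $\theta=B-\tau$, and allow the output to exceed each capacity by a factor $B$.*

*Then profit $(1-\varepsilon)(B-\tau)z_{OPT}$ can be obtained in polynomial time. Guaranteeing any constant fraction of $z_{OPT}$ larger than $B-\tau$ is NP-hard.*

*For $B=1$, the approximation thresholds are thus $(1+\sqrt{1+\rho})/2$ and $4/3$, respectively. No linear or semidefinite relaxation of polynomial size has a smaller constant ratio for all non-negative profit vectors.*

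*Proof* By Propositions 2 and 3, $\beta(\theta)=\theta+\tau$ on $[1-\tau,1]$. Apply Theorem 5 with $\theta=B-\tau$, Theorem 9 with $\theta$ slightly larger than $B-\tau$, and Theorem 10. □

## 5 Conclusion

We determined the best worst-case ratio of algorithms and polynomial-size relaxations for packing problems with many robust knapsack constraints and small items. One effective weight inequality per constraint attains it asymptotically. For budgeted uncertainty with $d_i\le\rho\bar a_i$, this inequality improves the ratio $1+\rho$ of the five earlier formulations to $(1+\sqrt{1+\rho})/2$.

These are worst-case results. The new inequality does not dominate the submodular inequalities, and we have not tested their combination computationally. The lower bounds need an unbounded number of constraints. In the budgeted case, they also use a budget that grows with the width and some items with zero deviation. We leave open the thresholds when each item occurs in a bounded number of constraints, and when all deviations are exactly proportional to the nominal weights.
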